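# Global Convergence of the Natural Primal-Dual Hybrid Gradient Method for Adversarial Training on the Monge–Ampère Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural solvers for optimal transport commonly train a map against a potential in an unconstrained max–min game. We prove that this training converges when it is carried out by the Natural Primal-Dual Hybrid Gradient (NPDG) method of Liu, Osher and Li with $L^2$ Gram matrices. For any two smooth positive densities on the torus, in any dimension, the time-continuous method in function space converges exponentially to the Brenier map, provided the ratio of dual to primal step size lies below a data-dependent threshold. The densities need not be close, and no convexity constraint, regularization or inner minimization is used. The proof identifies the dynamics as a relaxation of a parabolic Monge–Ampère flow, whose maximum principle comes from the natural gradient and keeps the potential convex. In one dimension, with a fixed extrapolation coefficient, we obtain convergence for every ratio. We also treat the algorithm with finite trigonometric networks, finite steps and Monte Carlo batches. Its error decays exponentially to an approximation level, for a step size ratio that does not depend on the network widths.

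**Keywords:** Monge–Ampère equation; Neural optimal transport; Inf-sup problem; Primal-Dual Hybrid Gradient algorithm; Natural gradient; Global convergence; Relaxation limit.

## 1 Introduction

Optimal transport maps are used in generative modeling, domain adaptation and scientific computing. When the marginals $\mu_0,\mu_1$ are known through samples, a popular approach is to enforce the constraint $T_\sharp\mu_0=\mu_1$ with a multiplier $\varphi$ and to train $T$ and $\varphi$ against each other (Rout et al., 2022; Fan et al., 2023; Korotin et al., 2023). For the quadratic cost, the game is

$$
\sup_\varphi\inf_T\ \mathscr E(T,\varphi):=\int\Big(\tfrac12|T(x)-x|^2+\varphi(T(x))\Big)\,d\mu_0-\int\varphi\,d\mu_1. \tag{1}
$$

Liu, Osher and Li (2026) solve (1) by their NPDG method, which combines natural gradients (Amari, 1998) with the extrapolation step of Chambolle and Pock (2011):

$$
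\begin{aligned}
\eta^{n+1}&=\eta^n+\tau_\varphi M_d^\dagger\nabla_\eta\mathscr E(T_{\theta^n},\varphi_{\eta^n}),\\
\widetilde\varphi&=\varphi_{\eta^{n+1}}+\omega(\varphi_{\eta^{n+1}}-\varphi_{\eta^n}),\\
\theta^{n+1}&=\theta^n-\tau_uM_p^\dagger\nabla_\theta\mathscr E(T_{\theta^n},\widetilde\varphi).
\end{aligned}\tag{2}
$$

They report stable training in up to 50 dimensions. Their analysis covers linear equations in continuous time, and they leave both nonlinear equations and the discrete iteration open. We address both questions for the Monge–Ampère equation, using the first of their two choices of Gram matrices:

$$
M_p=\int\partial_\theta T_\theta^\top\partial_\theta T_\theta\,d\mu_0,\qquad
M_d=\int\partial_\eta\varphi_\eta(T_\theta)\,\partial_\eta\varphi_\eta(T_\theta)^\top d\mu_0. \tag{3}
$$

There are two obstacles. First, the problem in $T$ is convex only while $u(y)=\frac12|y|^2+\varphi(y)$ is convex, and nothing in (2) enforces this. If convexity is lost, the points $T(x)$ can be caught in local minima. Second, the players are coupled through the Jacobian determinant of $T$, which involves derivatives. A finite-dimensional two-timescale argument therefore gives no control as the networks grow.

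To explain the main idea, let $\varepsilon=\tau_\varphi/\tau_u$, and let $\rho,\rho_1$ be the densities of $T_\sharp\mu_0,\mu_1$. In function space and continuous time, (2)–(3) become

$$
\partial_t\varphi=h:=1-\frac{\rho_1}{\rho},\qquad
\varepsilon\,\partial_tT=x-T-\nabla(\varphi+\varepsilon\gamma h)(T), \tag{4}
$$

where $\gamma\ge0$ measures the extrapolation. At $\varepsilon=0$ this is a parabolic Monge–Ampère flow. The natural gradient makes its speed a function of the density *ratio*, and this yields a maximum principle that preserves convexity. For $\varepsilon>0$, the highest derivatives in the coupling cancel in a suitable energy. Combining these facts, we prove that for all $\varepsilon\le\varepsilon_0$,

$$
\|T(t)-T_*\|_{C^m}+\|\nabla\varphi(t)-\nabla\varphi_*\|_{C^m}\le Ce^{-ct}\qquad(t\ge0),
$$

where $(T_*,\varphi_*)$ is the saddle point of (1). For the stochastic iteration (2) with a dual network of degree $N$, we obtain, with high probability,

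$$
\|T_{\theta^n}-T_*\|_{C^1}\le Ce^{-cn\tau_\varphi}+N^{-m}\qquad\text{for all }n\ge0 .
$$

### 1.1 Related references

The solutions of (1), including spurious ones, are studied by Fan et al. (2023) and Chu, Choi and Kwon (2026). Selitskiy and Millard (2026) write down the continuum descent–ascent system with a flat dual gradient and discuss the role of the step sizes. Other methods avoid the unconstrained game. They impose convexity (Makkuva et al., 2020; Dumont, Lacombe and Vialard, 2026), or solve the inner problem at every step (Jacobs and Léger, 2020; Park et al., 2026). The flow of Angenent, Haker and Tannenbaum (2003) keeps the marginal constraint exact, and Nguyen and Nguyen (2020) prove its convergence near the optimal map. General two-timescale results for adversarial training, such as that of Heusel et al. (2017), are local. We know of no earlier global convergence theorem for unconstrained descent–ascent on (1) with general smooth marginals.

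Parabolic flows for optimal transport, with logarithmic speed, are analyzed by Kim, Streets and Warren (2012), Kitagawa (2012) and Berman (2020). The speed in (4) is a real analogue of a Kähler flow of Cao and Keller (2013). Our Lemma 1 adapts the standard estimates for such flows.

Several other techniques are borrowed. The cross terms in our energies follow Shizuta and Kawashima (1985), and Coulombel and Goudon (2007) prove a related relaxation limit for the Euler equations near a constant state. The absence of gradient blow-up in linearly degenerate systems goes back to Rozhdestvenskii and Sidorenko (1967). Passing from linear stability to convergence of a nonlinear scheme follows Strang (1964).

The new results are:

- global exponential convergence of the NPDG flow for large data in any dimension (Theorem 3);
- convergence for every step size ratio in one dimension (Theorem 6);
- an *a priori* bound, valid for all iterations, for the discrete stochastic algorithm (Theorem 7).

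Section 2 derives the flow and Section 3 states its convergence theory. Section 4 treats the algorithm, and Section 5 discusses what remains open. The proofs are in the appendices.

## 2 Derivation of the NPDG flow

### 2.1 The saddle point problem

Let $\mu_0,\mu_1$ be probability measures on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with smooth positive densities $\rho_0,\rho_1$. Potentials $\varphi$ are periodic, and maps $T:\mathbb R^d\to\mathbb R^d$ have periodic $T-\mathrm{id}$. A smooth map of this kind with positive Jacobian determinant is a covering of degree one, hence a diffeomorphism. Integrals are over $\mathbb T^d$.

There is a smooth potential $\varphi_*$ such that $u_*=\frac12|y|^2+\varphi_*$ solves

$$
\rho_0(\nabla u_*)\det D^2u_*=\rho_1,\qquad D^2u_*>0,
$$

and $T_*=(\nabla u_*)^{-1}$ is the optimal map (Cordero-Erausquin, 1999). Every $C^2$ solution gives this same map. Indeed, $(\nabla u_*)^{-1}(x)$ is the only minimizer of $\frac12|y-x|^2+\varphi_*(y)$, so any other map transporting $\mu_0$ to $\mu_1$ has a larger cost.

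### 2.2 The flow in function space

With the matrices (3), the dual natural gradient produces the element $\dot\varphi$ of the dual tangent space such that

$$
\int\dot\varphi\,\chi\,\rho=\int\chi\,(\rho-\rho_1)
$$

for all $\chi$ in that space. Thus $\dot\varphi$ is the $L^2(\rho)$ projection of $h$. Likewise, the primal direction is the $L^2(\mu_0)$ projection of $x-T-\nabla\widetilde\varphi(T)$.

Set $t=n\tau_\varphi$, and let the steps tend to zero with $\tau_\varphi/\tau_u=\varepsilon$ and $\omega\tau_u\to\gamma$. Omitting the projections gives (4), which we call the **NPDG flow**. A fixed $\omega$ corresponds to $\gamma=0$. Section 4 restores the projections and the finite steps. A *smooth solution* is always one for which each $T(t)$ is a diffeomorphism.

### 2.3 The flow in the target variable

We use the notation

$$
S=T^{-1}=\mathrm{id}+s,\qquad B=DS,\qquad \rho=\rho_0(S)\det B,\qquad a=\frac{\rho_1}{\rho}=1-h,
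$$

$$
r=s-\nabla\varphi,\qquad V=r-\varepsilon\gamma\nabla h,\qquad v=V/\varepsilon .
$$

The residual $r$ vanishes exactly when $T$ is stationary for $\mathscr E(\cdot,\varphi)$. Since $\partial_tT=v(T)$, the flow is equivalent to

$$
\varepsilon\partial_ts+BV=0,\qquad \partial_t\varphi=h=H(y,s,Ds):=1-\frac{\rho_1(y)}{\rho_0(y+s)\det(I+Ds)}. \tag{5}
$$

It follows that

$$
\varepsilon\partial_tr+Br=-\varepsilon(I-\gamma B)\nabla h, \tag{6}
$$

$$
\partial_t\rho+\operatorname{div}(\rho v)=0,\qquad
\varepsilon\partial_tv+Bv+\nabla(h+\varepsilon\gamma\partial_th)=0. \tag{7}
$$

System (7) resembles a compressible fluid with pressure $h$ and friction $B$, in which extrapolation acts as a viscosity. The matrix $B$ need not be symmetric, since the trained map need not be a gradient.

## 3 Convergence analysis of the NPDG flow

### 3.1 The natural gradient preserves convexity

Setting $\varepsilon=0$ in (5) gives

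$$
\partial_t\bar\varphi=H(y,\nabla\bar\varphi,D^2\bar\varphi),\qquad\bar\varphi(0)=0. \tag{8}
$$

**Lemma 1.** *Equation (8) has a smooth solution for all $t\ge0$. There is $\lambda>0$ such that $I+D^2\bar\varphi\ge2\lambda I$ for all $t$, and $\sup_t\|\nabla\bar\varphi(t)\|_{C^j}<\infty$ for every $j$.*

The proof is in Appendix A.1.

**Remark 2.** The lemma fails for the flat gradient $\partial_t\varphi=\rho-\rho_1$. For $d=1$ and $\rho_0=1$, the limit equation is then linear and gives

$$
1+\partial_y^2\bar\varphi=1+\rho_1-e^{t\Delta}\rho_1 .
$$

If $\rho_1$ is concentrated in a sufficiently narrow peak, this becomes negative beside the peak.

### 3.2 Global convergence in any dimension

**Theorem 3 (Global convergence of the NPDG flow).** *Let $d,m\ge1$ and $\gamma\ge0$. Let $T_0$ be a smooth map such that $DT_0(x)$ has no eigenvalue in $(-\infty,0]$ for any $x$. There are $\varepsilon_0,C,c>0$, depending only on $\rho_0,\rho_1,T_0,\gamma,m$, with the following property.*

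*For every $0<\varepsilon\le\varepsilon_0$, the flow (4) with $T(0)=T_0$ and $\varphi(0)=0$ has a unique smooth solution on $[0,\infty)$. For all $t\ge0$, it satisfies $I+D^2\varphi(t)\ge cI$ and*

$$
\|T(t)-T_*\|_{C^m}+\|\nabla\varphi(t)-\nabla\varphi_*\|_{C^m}\le Ce^{-ct}. \tag{9}
$$

Admissible initial maps include the identity and every smooth map $\mathrm{id}+f$ with $\operatorname{Lip}f<1$. The theorem is proved in Appendices A.2–A.4.

**Remark 4 (The initial map).** The eigenvalue condition cannot be omitted. Take $d=2$ and $\rho_0=\rho_1=1$. Let $T_0$ be a radial twist that equals $-x$ near the origin and the identity outside a small disc. By uniqueness, the solution commutes with quarter turns. Hence $T(t,0)=0$, and the Hessian of $\varphi+\varepsilon\gamma h$ at the origin is a multiple of $I$. Differentiating (4) shows that $DT(t,0)$ stays a real multiple of $I$. It cannot pass from $-I$ to $I$ without degenerating, whatever $\varepsilon$ is.

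**Remark 5 (Boxes).** Suppose two densities on $[0,\frac12]^d$ have smooth positive periodic extensions that are even in each variable. The optimal map between the normalized extensions commutes with the reflections and preserves the box. Thus Theorem 3 also yields the Euclidean Brenier map for such data.

### 3.3 A refined result in one dimension

Let $d=1$ and $\gamma=0$. Put $\ell=\log\rho_1$, and define $p,q>0$ by $p-q=v$ and $pq=a/\varepsilon$. Then (7) reads

$$
\partial_t(p-q)=\partial_y(pq)-\frac B\varepsilon v,\qquad
(\partial_t+v\partial_y)(pq)=pq\,(\partial_yv+\ell'v).
$$

Solving for $\partial_tp$ and $\partial_tq$ gives

$$
\begin{aligned}
(\partial_t-q\partial_y)p&=-\frac{p(p-q)}{p+q}\Big(\frac B\varepsilon-q\ell'\Big),\\
(\partial_t+p\partial_y)q&=\frac{q(p-q)}{p+q}\Big(\frac B\varepsilon+p\ell'\Big).
\end{aligned}\tag{10}
$$

Each unknown travels at a speed set by the other. The system is therefore linearly degenerate, and the usual mechanism for shock formation is absent.

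**Theorem 6 (Every step size ratio).** *Let $d=1$, $\gamma=0$ and $\varepsilon>0$. For every smooth $T_0$ with $T_0'>0$ and every smooth initial potential, the flow (4) has a unique smooth solution on $[0,\infty)$, and $T(t)\to T_*$ uniformly.*

No convexity is required here, even at time zero. The proof is in Appendix A.5.

## 4 Algorithm

Let $\mathcal P_N$ be the real trigonometric polynomials of degree at most $N$ in each variable. We use two-layer sinusoidal networks with fixed inner weights,

$$
T_\theta=\mathrm{id}+\sum_k\theta_k\zeta_k,\qquad\varphi_\eta=\sum_k\eta_k\chi_k,
$$

where $\{\zeta_k\}$ and $\{\chi_k\}$ are the orthonormal Fourier bases of $(\mathcal P_{N^2})^d$ and $\mathcal P_N$.

> **Algorithm 1 (NPDG for the Monge problem).**
> Set $\tau_\varphi=\tau$, $\tau_u=\tau/\varepsilon$, $\omega=1+\gamma/\tau_u$, $\theta^0=0$ and $\eta^0=0$. For $n=0,1,\dots$:
>
> 1. Draw $L_n$ fresh independent samples from each of $\mu_0$ and $\mu_1$.
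> 2. Replace the integrals in $\mathscr E$, $M_p$ and $M_d$ by averages over these samples.
> 3. Perform the three updates (2).

**Theorem 7 (A priori convergence of the algorithm).** *Let $d,m\ge1$ and $\gamma\ge0$. There are $\varepsilon_0,C,c>0$, depending only on $\rho_0,\rho_1,\gamma,m$, and an exponent $b=b(d,m)$, with the following property.*

*For each $0<\varepsilon\le\varepsilon_0$ there is $N_0$ such that, whenever $\varsigma\in(0,1)$ and*

$$
N\ge N_0,\qquad 0<\tau\le N^{-b},\qquad L_n\ge N^b\log\frac{n+2}{\varsigma},
$$

*Algorithm 1 satisfies, with probability at least $1-\varsigma$,*

$$
\|T_{\theta^n}-T_*\|_{C^1}\le Ce^{-cn\tau}+N^{-m}\qquad\text{for all }n\ge0. \tag{11}
$$

One ratio $\varepsilon$ thus serves all large widths and all accuracies. For fixed data, the total cost is polynomial in the inverse accuracy. The proof is in Appendix B.

## 5 Discussions

We have shown that the unconstrained max–min formulation of optimal transport can be trained to the Brenier map from an initialization that carries no information about the solution. The dual natural gradient maintains the convexity that other methods impose through the architecture.

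The results have limits. The threshold $\varepsilon_0$ and the constants are not explicit, and they depend on the dimension and the smoothness of the data. We do not know whether a threshold is necessary for $d\ge2$ when training starts from the identity. We treat neither densities that vanish nor the $H^1$ dual Gram matrix also proposed by Liu, Osher and Li. Finally, the networks in Theorem 7 are linear in their parameters, and the case of trained hidden layers remains open.

## Appendix A. Proofs for Section 3

We write $\|\cdot\|_k$ for the $H^k(\mathbb T^d)$ norm. Besides Sobolev embedding and interpolation, we use Moser's inequalities (Taylor, 2011, Chapter 13):

$$
\|\partial^\alpha f\,\partial^\beta g\|_0\le C\big(\|f\|_\infty\|g\|_k+\|g\|_\infty\|f\|_k\big)\quad(|\alpha|+|\beta|=k),
$$

$$
\|F(y,f)\|_k\le C(1+\|f\|_k).
$$

In the second, $f$ takes values in a fixed compact set near which $F$ is smooth.

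### A.1 Proof of Lemma 1

Drop the bars, and use subscripts for derivatives in this proof. Put

$$
G(y,p)=\log\rho_0(p)-\log\rho_1(y),\qquad\Theta=\log\det D^2u+G(y,\nabla u).
$$

The equation is $u_t=1-e^{-\Theta}$. It is parabolic while $D^2u>0$, so it has a local smooth solution. With $(u^{ij})=(D^2u)^{-1}$, define

$$
\mathcal L=u^{ij}\partial_{ij}+G_{p_i}\partial_i-e^\Theta\partial_t .
$$

Differentiating in time gives $\mathcal Lu_t=0$. By the maximum principle, $|\Theta|\le\|\Theta(0)\|_\infty$. Hence $\det D^2u$ is bounded above and below. Periodicity and $\varphi_{ii}>-1$ give $|\varphi_i|\le1$.

For the second derivatives we use Pogorelov's argument. Maximize

$$
\log u_{\zeta\zeta}+\tfrac\beta2|\nabla\varphi|^2
$$

over unit vectors $\zeta$ and over $\mathbb T^d\times[0,t]$. Suppose the maximum occurs at a positive time. Rotate coordinates so that $\zeta=e_1$ and $D^2u$ is diagonal there, and assume $u_{11}\ge1$. Differentiating the equation twice gives

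$$
\mathcal Lu_{11}=\Theta_1^2+\sum_{i,j}u^{ii}u^{jj}u_{ij1}^2-G_{p_1p_1}u_{11}^2-G_{y_1y_1}.
$$

Keeping the terms with $j=1$, we find

$$
\mathcal L\log u_{11}=\frac{\mathcal Lu_{11}}{u_{11}}-\sum_i\frac{u^{ii}u_{11i}^2}{u_{11}^2}\ge-C_1u_{11}.
$$

Since $\mathcal L\varphi_k=-G_{y_k}-G_{p_k}$ is bounded, we also have

$$
\mathcal L\tfrac12|\nabla\varphi|^2\ge\frac{(u_{11}-1)^2}{u_{11}}-C\ge u_{11}-C'.
$$

At the maximum, $\mathcal L$ applied to the maximized function is nonpositive. Choosing $\beta=C_1+1$ gives $u_{11}\le C$.

Therefore $cI\le D^2u\le CI$ on the whole interval of existence. The equation is uniformly parabolic and concave in $D^2u$. For such equations with smooth coefficients, the Evans–Krylov theorem turns bounds on $u_t,\nabla u,D^2u$ into interior Hölder bounds on $u_t,D^2u$ (Lieberman, 1996, Chapter XIV). We apply it, and then Schauder estimates, on time intervals of fixed length. This bounds all derivatives uniformly in time, so the solution is global. ∎

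### A.2 The energy inequality and local solvability

Consider a smooth solution of (5) satisfying

$$
\|s\|_{C^2}\le K,\qquad\det B\ge1/K,\qquad\delta:=\|V\|_{C^1}\le K. \tag{12}
$$

Fix $k\ge3$. Set $X=\|s\|_k$, $Y=\|\nabla\varphi\|_{k-1}$, $Z=\|h\|_k$, and

$$
\xi_\alpha=B^{-1}\partial^\alpha s,\qquad
E=\frac12\sum_{|\alpha|=k}\int\big(\varepsilon a|\xi_\alpha|^2+|\partial^\alpha\varphi|^2\big).
$$

Constants may depend on $K,k,\gamma$, the densities and an upper bound for $\varepsilon$. Under (12), the $L^2$ norms of $s,h,\nabla\varphi$ are bounded, and

$$
X^2\le C(1+E/\varepsilon),\qquad Y^2\le CE.
$$

**Lemma 8.** *Under (12),*

$$
\frac{dE}{dt}+\sum_{|\alpha|=k}\int aB\xi_\alpha\cdot\xi_\alpha+c\varepsilon\gamma Z^2
\le C(\delta+\varepsilon)X^2+C(1+X)\big(1+Y+\|s\|_{k-1}\big). \tag{13}
$$

*For every $\varepsilon>0$ and all smooth initial data with $\det B>0$, system (5) has a unique local smooth solution. It extends past any finite time up to which (12) holds for some $K$.*

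**Proof.** *The inequality.* We have

$$
\partial_lh=a\operatorname{tr}(B^{-1}D\partial_ls)+\Gamma_l(y,s,Ds)
$$

with $\Gamma_l$ smooth. Apply $k-1$ more derivatives. The commutator consists of products of derivatives of $\nabla(aB^{-1})$ and $D^2s$, of total order $k-2$. Moser's inequalities give, for $|\alpha|=k$,

$$
\partial^\alpha h=\operatorname{div}(a\xi_\alpha)+f_\alpha,\qquad
\|f_\alpha\|_0+\|h\|_{k-1}\le C(1+X). \tag{14}
$$

Similarly, for $2\le|\alpha|\le k$,

$$
\partial^\alpha(BV)=B\partial^\alpha V+(V\cdot\nabla)\partial^\alpha s+R_\alpha,\qquad
\|R_\alpha\|_0\le C\big(\|V\|_{|\alpha|-1}+\delta X\big), \tag{15}
$$

because $R_\alpha$ consists of products of derivatives of $DB$ and $DV$, of total order $|\alpha|-2$.

Differentiating (5) once gives $(\varepsilon\partial_t+V\cdot\nabla)B=-B\,DV$. Hence, for $|\alpha|=k$,

$$
(\varepsilon\partial_t+V\cdot\nabla)\xi_\alpha+B\xi_\alpha-\nabla\partial^\alpha(\varphi+\varepsilon\gamma h)
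=DV\,\xi_\alpha-B^{-1}R_\alpha. \tag{16}
$$

Multiply by $a\xi_\alpha$ and integrate. Since $\varepsilon\partial_t\rho=-\operatorname{div}(\rho V)$, we have $|\varepsilon\partial_ta+\operatorname{div}(aV)|\le C\delta$. The first term therefore gives

$$
\frac\varepsilon2\frac d{dt}\int a|\xi_\alpha|^2+O(\delta X^2).
$$

By (14) and $\partial_t\varphi=h$, the gradient term gives

$$
\frac12\frac d{dt}\|\partial^\alpha\varphi\|_0^2+\varepsilon\gamma\|\partial^\alpha h\|_0^2
-\int f_\alpha\,\partial^\alpha(\varphi+\varepsilon\gamma h).
$$

This is the cancellation of the highest derivatives. To obtain (13), sum over $\alpha$ and use

$$
\|V\|_{k-1}\le\|s\|_{k-1}+Y+C\varepsilon\gamma Z,\qquad
Z^2\le C+C\sum_{|\alpha|=k}\|\partial^\alpha h\|_0^2 .
$$

The remaining term $C\varepsilon\gamma Z(1+X)$ is handled by Young's inequality.

*Existence.* Fix $\varepsilon$, and replace $\partial_t$ by $\partial_t-\kappa\Delta$ in both equations of (5), with $0<\kappa\le1$. The diffusion symbol is $\kappa|\zeta|^2$ on $\varphi$ and

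$$
\kappa|\zeta|^2I+\gamma a\,B\zeta\zeta^\top B^{-1}
$$

on $s$. Its eigenvalues are at least $\kappa|\zeta|^2$, so the system is quasilinear and parabolic in the sense of Petrowski. Such a system has a local smooth solution, which persists while its $C^2$ norm stays bounded and the system stays uniformly parabolic (Taylor, 2011, Section 15.8).

Repeat the energy computation. After one integration by parts, the new terms are at most

$$
-c\kappa\sum_\alpha\big(\varepsilon\|\nabla\xi_\alpha\|_0^2+\|\nabla\partial^\alpha\varphi\|_0^2\big)+C\kappa E,
$$

where $C$ now also depends on $\|s\|_{C^3}$. Thus $dE/dt\le C_\varepsilon(1+E)$ for every $k$, uniformly in $\kappa$, while $\|s\|_{C^3}$, $\|\nabla\varphi\|_{C^2}$ and $1/\det B$ are bounded.

For $k>d/2+4$, the quantity $E+\|s\|_0^2$ controls these two norms, and they in turn control $\|\partial_ts\|_{C^1}$. The bounds therefore persist for a time independent of $\kappa$. On that interval all Sobolev norms are bounded, and a subsequence converges to a smooth solution as $\kappa\to0$. The same linear inequality for $E$, now under (12), gives the continuation statement.

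*Uniqueness.* For two solutions, distinguished by primes,

$$
(\varepsilon\partial_t+V'\cdot\nabla)(s-s')+B(V-V')=0.
$$

With $\xi=B^{-1}(s-s')$, Taylor's formula gives $h-h'=\operatorname{div}(a\xi)+f$, where $|f|\le C(|s-s'|+|D(s-s')|^2)$. The inequality $\|Dg\|_{L^4}^2\le C\|g\|_0\|D^2g\|_\infty$ shows that $\|f\|_0\le C\|\xi\|_0$. Testing with $a\xi$ as before gives a linear Grönwall inequality for $\int(\varepsilon a|\xi|^2+|\varphi-\varphi'|^2)$, which therefore vanishes. ∎

### A.3 Estimates uniform in time and in $\varepsilon$

Define the Lyapunov functional

$$
\mathcal I=\int\rho_1\log\frac{\rho_1}\rho+\frac\varepsilon2\int\rho|v|^2 .
$$

Under (12), it is comparable to $\|\rho-\rho_1\|_0^2+\varepsilon\|v\|_0^2$.

**Lemma 9.** *Given $K,\lambda,k$, there are $\delta_0,C,c>0$ with the following property. Let $\varepsilon\le\delta_0$, and suppose that on $[0,t_*)$ a smooth solution satisfies*

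$$
\|s\|_{C^2}\le K,\qquad B\zeta\cdot\zeta\ge\lambda|\zeta|^2\ \text{ for all }\zeta,\qquad\|V\|_{C^1}\le\delta_0. \tag{17}
$$

*Then, for $0\le t_0\le t<t_*$,*

$$
E(t)\le CE(0)+C\min\{1,t\}, \tag{18}
$$

$$
\mathcal I(t)+\int_t^{t_*}\|v\|_0^2\le Ce^{-2c(t-t_0)}\,\mathcal I(t_0). \tag{19}
$$

**Proof.** Condition (17) implies $\det B\ge\lambda^d$, so Lemma 8 applies. We use the interpolation bounds $\|s\|_{k-1}\le\vartheta X+C_\vartheta$ and $\|\nabla\varphi\|_{k-2}\le\vartheta Y+C_\vartheta$, valid for every $\vartheta>0$.

*Proof of (18).* For small $\delta_0$, inequality (13) becomes

$$
\frac{dE}{dt}+cX^2+c\varepsilon\gamma Z^2\le C_2Y^2+C.
$$

To recover dissipation of $Y$, set

$$
P=-\varepsilon\sum_{|\beta|=k-1}\int\partial^\beta s\cdot\nabla\partial^\beta\varphi .
$$

Poincaré's inequality gives $|P|\le C\sqrt\varepsilon\,E$. By (5),

$$
\frac{dP}{dt}=\sum_\beta\int\partial^\beta(BV)\cdot\nabla\partial^\beta\varphi
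+\varepsilon\sum_\beta\int(\operatorname{div}\partial^\beta s)\,\partial^\beta h.
$$

By (14), the second sum is at most $C\varepsilon X(1+X)$. By (15),

$$
\|\partial^\beta(BV)+B\nabla\partial^\beta\varphi\|_0
\le C\big(\|s\|_{k-1}+\|\nabla\varphi\|_{k-2}+\delta_0X+\varepsilon\gamma Z\big).
$$

Using (17), we obtain

$$
\frac{dP}{dt}\le-c_2Y^2+C\big(\|s\|_{k-1}^2+\delta_0X^2+\varepsilon^2\gamma^2Z^2+1\big).
$$

Fix $\Lambda=(C_2+1)/c_2$. Then choose $\vartheta$ and $\delta_0$ small enough to absorb the terms containing $X^2$ and $Z^2$, and to ensure $\Lambda|P|\le E/2$. The energy $\widetilde E=E+\Lambda P$ satisfies

$$
\frac{d\widetilde E}{dt}\le-c(X^2+Y^2)+C\le-c'\widetilde E+C.
$$

This proves (18).

*Proof of (19).* We have $\frac d{dt}\int\rho_1\log(\rho_1/\rho)=\int h\,\partial_t\rho$ and $\partial_th=\rho_1\rho^{-2}\partial_t\rho$. Testing the second equation in (7) with $\rho v$ gives

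$$
\frac{d\mathcal I}{dt}=-\int\rho Bv\cdot v+\frac\varepsilon2\int|v|^2\partial_t\rho
-\varepsilon\gamma\int\frac{\rho^2}{\rho_1}(\partial_th)^2.
$$

Since $|\varepsilon\partial_t\rho|\le C\delta_0$, the right side is at most $-c\|v\|_0^2-c\varepsilon\gamma\|\partial_th\|_0^2$ for small $\delta_0$.

Let $W=\nabla(-\Delta)^{-1}(\rho-\rho_1)$ and $Q=\varepsilon\int v\cdot W$. Then $|Q|\le C\mathcal I$ and $\|\partial_tW\|_0\le\|\rho v\|_0$. As $h=(\rho-\rho_1)/\rho$,

$$
\begin{aligned}
\frac{dQ}{dt}&=-\int Bv\cdot W-\int(h+\varepsilon\gamma\partial_th)(\rho-\rho_1)+\varepsilon\int v\cdot\partial_tW\\
&\le-c\|\rho-\rho_1\|_0^2+C\|v\|_0^2+C\varepsilon^2\gamma^2\|\partial_th\|_0^2 .
\end{aligned}
$$

For small $\vartheta'>0$, the functional $\mathcal I+\vartheta'Q$ is comparable to $\mathcal I$, and its derivative is at most $-c(\mathcal I+\|v\|_0^2)$. This proves (19). ∎

### A.4 Proof of Theorem 3

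Take $\lambda\le\frac12$ from Lemma 1, and set $K=1+\sup_t\|\nabla\bar\varphi\|_{C^2}$. Fix an integer $j>m+3+d/2$, put $k=3j+1$, and take $\delta_0$ from Lemma 9. We normalize the $C^2$ norm so that it dominates the operator norm of the Jacobian. Below we choose, in this order, a time $t_1$, a small number $\varrho$, and $\varepsilon_0$.

**Step 1: the initial layer.** By the eigenvalue hypothesis,

$$
T^\circ(\sigma)=\mathrm{id}+e^{-\sigma}(T_0-\mathrm{id})
$$

is a diffeomorphism for every $\sigma\ge0$. Write its inverse as $\mathrm{id}+s^\circ(\sigma)$. Fix $\sigma_0$. Choose a constant in (12) for which $s=V=s^\circ$ satisfies these bounds strictly on $[0,\sigma_0]$.

While the solution satisfies the same bounds, (13) gives $dE/dt\le C(1+E/\varepsilon)$ at every order of differentiation. Since $\varphi(0)=0$, we have $E(0)\le C\varepsilon$. Thus $E\le C\varepsilon$ for $t\le\varepsilon\sigma_0$, and $s$ is bounded in every Sobolev norm.

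Consequently $\varphi$ and $\varepsilon\gamma h$ are $O(\varepsilon)$ in every $C^l$. Equation (4) gives $T(\varepsilon\sigma)=T^\circ(\sigma)+O(\varepsilon)$ uniformly. By interpolation, $s(\varepsilon\sigma)$ and $V(\varepsilon\sigma)$ tend to $s^\circ(\sigma)$ in every $C^l$. For small $\varepsilon$, the bounds (12) therefore stay strict, and the solution reaches time $\varepsilon\sigma_0$.

Given $\varrho\in(0,1)$, choose $\sigma_0$ with $\|s^\circ(\sigma_0)\|_k\le\varrho/2$, and restart the clock at time $\varepsilon\sigma_0$. For all sufficiently small $\varepsilon\le\varrho^2$,

$$
\|s(0)\|_k\le\varrho,\qquad\|\varphi(0)\|_k\le\sqrt\varepsilon. \tag{20}
$$

In Steps 2–4, constants are independent of $\varrho$ and $\varepsilon$.

**Step 2: the residual stays small.** For small $\varrho$, the conditions (17) hold strictly at time zero. Let $[0,t_*)$ be the maximal interval on which the solution exists and satisfies them. By (20), $E(0)\le C\varepsilon$, so (18) gives

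$$
\|\nabla\varphi\|_{3j}\le C,\qquad
\|r\|_{3j}^2\le C\min\{1/\varepsilon,\ 1+t/\varepsilon\}.
$$

At each fixed $y$, equation (6) is an ordinary differential equation with $B\zeta\cdot\zeta\ge\lambda|\zeta|^2$ and right side $O(\varepsilon)$. Hence

$$
\|r(t)\|_\infty\le C\varrho e^{-\lambda t/\varepsilon}+C\varepsilon. \tag{21}
$$

The inequality $\|r\|_j\le C\|r\|_0^{2/3}\|r\|_{3j}^{1/3}$ now yields

$$
\|r\|_j\le C\varrho^{2/3}e^{-2\lambda t/(3\varepsilon)}(1+t/\varepsilon)^{1/6}+C\varepsilon^{1/2}\le C\varrho^{2/3}.
$$

Since $s=\nabla\varphi+r$ and $V=r-\varepsilon\gamma\nabla h$, it follows that

$$
\|s\|_j\le C,\qquad\|V\|_{C^1}\le C\varrho^{2/3}. \tag{22}
$$

For small $\varrho$, we also have $I+D^2\varphi=B-Dr\ge\frac\lambda2I$.

**Step 3: the map moves little at late times.** Suppose $t_*>1$. By (21), $v(1)=r(1)/\varepsilon-\gamma\nabla h(1)$ is bounded, so $\mathcal I(1)\le C$. Use $\partial_ts=-Bv$, estimate (19), and the Cauchy–Schwarz inequality on unit time intervals. This gives

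$$
\|s(t')-s(t)\|_0+\|h(t)\|_0+\|V(t)\|_0\le Ce^{-ct}\qquad(1\le t\le t'<t_*). \tag{23}
$$

By interpolation with (22), we can fix $t_1\ge1$, independently of $\varrho$ and $\varepsilon$, such that

$$
\|s(t)-s(t_1)\|_{C^2}\le\lambda/4\qquad(t_1\le t<t_*).
$$

**Step 4: comparison with the parabolic flow.** By Step 2,

$$
\partial_t\varphi=H(y,\nabla\varphi,D^2\varphi)+O(\varrho^{2/3})
$$

uniformly. Both $I+D^2\varphi$ and $I+D^2\bar\varphi$ are positive definite. Thus $\varphi-\bar\varphi$ solves a linear parabolic equation with no zeroth-order term and with right side $O(\varrho^{2/3})$. The maximum principle and (20) give

$$
\|\varphi(t)-\bar\varphi(t)\|_\infty\le C\varrho^{2/3}(1+t).
$$

Both gradients are bounded in $H^j$. By interpolation, we can choose $\varrho$ so small that

$$
\|s(t)-\nabla\bar\varphi(t)\|_{C^2}\le\lambda/4\qquad(t\le t_1,\ t<t_*),
$$

and so that (22) gives $\|V\|_{C^1}\le\delta_0/2$. We then fix $\varepsilon_0\le\delta_0$ as in Step 1.

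For every $t<t_*$, the function $s(t)$ is now within $\lambda/2$ of $\nabla\bar\varphi(\min\{t,t_1\})$ in $C^2$. All three conditions in (17) hold with a fixed margin. By Lemma 8, $t_*=\infty$.

**Step 5: the limit.** By (22), (23) and interpolation, $s$ converges exponentially in $C^{m+2}$ to some $s_\infty$, while $h$ and $r=V+\varepsilon\gamma\nabla h$ tend exponentially to zero in $C^m$. Hence $\nabla\varphi\to s_\infty$, so $s_\infty$ is the gradient of a periodic function. Moreover $I+Ds_\infty\ge\lambda I$ and $H(y,s_\infty,Ds_\infty)=0$. By Section 2.1, $s_\infty=\nabla\varphi_*$.

Finally, $\|T-T_*\|_\infty\le\lambda^{-1}\|s-s_\infty\|_\infty$, and $T-\mathrm{id}$ is bounded in $C^{m+1}$. One more interpolation gives (9). The initial layer only changes the constants. ∎

### A.5 Proof of Theorem 6

Constants may now depend on $\varepsilon$ and the initial data. On the interval of existence, $B=\rho/\rho_0(S)>0$.

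**Integral bounds.** Equations (7) give

$$
\frac d{dt}\int a\rho_1=-2\int\rho_1v\,\partial_ya,\qquad
\varepsilon\partial_tv=\partial_ya-Bv.
$$

Therefore

$$
\frac12\frac d{dt}\int(a+\varepsilon v^2)\rho_1=-\int Bv^2\rho_1. \tag{24}
$$

Thus $\|v\|_0$ and $\int1/\rho$ are bounded, and $D:=\int\rho v^2$ is integrable in time.

Since $\partial_ys>-1$ and $\int s=\varepsilon\int v$, the function $s$ is bounded. Hence $\partial_y\varphi=s-\varepsilon v$ is bounded in $L^1$. The derivative $\frac d{dt}\int\varphi\rho_1=1-\int a\rho_1$ is also bounded. It follows that $|\varphi|\le C(1+t)$.

**Pointwise bounds.** Write $D_-=\partial_t-q\partial_y$ and $D_+=\partial_t+p\partial_y$. Set $\Phi=(t-\varphi)/\varepsilon+C_0t$. For large $C_0$,

$$
D_-\Phi=q^2+\frac{qs}\varepsilon+C_0>|\ell'|q,\qquad
D_+\Phi=p^2-\frac{ps}\varepsilon+C_0>|\ell'|p.
$$

By (10), $D_-(\log p-\Phi)<0$ wherever $p\ge q$, and $D_+(\log q-\Phi)<0$ wherever $q\ge p$. So $\max\{\log p,\log q\}-\Phi$ attains its maximum at time zero. In the same way, $\min\{\log p,\log q\}+\Phi$ attains its minimum at time zero. Hence

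$$
|\log p|+|\log q|\le C(1+t).
$$

In particular $B$, $1/B$ and $v$ are bounded on finite time intervals.

**Derivative bounds.** Denote the right sides of (10) by $f$ and $g$. They are smooth functions of $(y,S,p,q)$. Differentiating (10) gives

$$
\begin{aligned}
D_-\big((p+q)\partial_yp\big)&=(f+g)\partial_yp+(p+q)\partial_yf,\\
D_+\big((p+q)\partial_yq\big)&=(f+g)\partial_yq+(p+q)\partial_yg.
\end{aligned}
$$

The products $\partial_yp\,\partial_yq$ have cancelled. The right sides are affine in $(\partial_yp,\partial_yq)$, with coefficients bounded on finite intervals. Grönwall's inequality along characteristics bounds these derivatives. Thus (12) holds on every finite interval, and Lemma 8 gives a global solution.

**Convergence.** Let $S_*=T_*^{-1}$, let $F_0'=\rho_0$, and put $W=F_0(S)-F_0(S_*)$. This function is periodic and bounded, with $\partial_yW=\rho-\rho_1$ and $\partial_tW=-\rho v$. Set $\mathcal X=\int(\rho-\rho_1)^2/\rho$. By Cauchy–Schwarz,

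$$
\|\partial_yW\|_{L^1}\le\sqrt{\mathcal X},\qquad
\Big|\int(S-S_*)\Big|=\varepsilon\Big|\int v\Big|\le C\sqrt D.
$$

So $|W|\le C\sqrt D$ at some point, and $\|W\|_\infty\le\sqrt{\mathcal X}+C\sqrt D$. It follows that

$$
\frac d{dt}\,\varepsilon\int vW=\mathcal X-\int BvW-\varepsilon D\ge\tfrac12\mathcal X-CD.
$$

Since $\int vW$ is bounded, $\mathcal X$ and $\|W\|_\infty^2$ are integrable in time. So is $\big|\frac d{dt}\|W\|_0^2\big|\le2\|W\|_\infty\sqrt D$. Hence $W\to0$ and $S\to S_*$ in $L^2$. The maps are increasing and $S_*$ is a diffeomorphism, so both $S$ and $T$ converge uniformly. ∎

## Appendix B. Proof of Theorem 7

Let $z(t)=(T(t),\varphi(t))$ be the solution from Theorem 3 with $T_0=\mathrm{id}$. We apply that theorem with a large smoothness index depending only on $d$ and $m$, specified in Step 1. This fixes $\varepsilon_0$. Below, constants may depend on $\varepsilon$ but not on $N$, and $N$ is large. By (4) and (9), the functions $h,\partial_th,\partial_t\rho,\partial_tT$ are $O(e^{-ct})$ in all the norms we use.

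**Step 1: consistency.** Constants in $\varphi$ do not affect the dynamics, so we identify potentials that differ by a constant. Equip $\mathcal Z_N=(\mathcal P_{N^2})^d\times(\mathcal P_N/\mathbb R)$ with the $L^2$ norm $|\cdot|$. Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\mu_0)$, and let $\Pi$ be the associated projection onto $(\mathcal P_{N^2})^d$.

For a general pair $(T,\varphi)$, define $\mathcal F_N(T,\varphi)=(\dot T,\dot\varphi)$, with $\dot\varphi\in\mathcal P_N$, by

$$
\begin{aligned}
\langle\dot\varphi(T),\chi(T)\rangle&=\int\chi(T)\,d\mu_0-\int\chi\,d\mu_1\qquad(\chi\in\mathcal P_N),\\
\varepsilon\dot T&=\Pi\big[x-T-\nabla(\varphi+\varepsilon\gamma\dot\varphi)(T)\big].
\end{aligned}
$$

Along $z(t)$, both Gram matrices are bounded below independently of $N$. The inverse inequality $\|\chi\|_{C^i}\le CN^{i+d/2}\|\chi\|_0$ on $\mathcal P_N$ provides an exponent $\nu=\nu(d)$ with the following properties:

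- For $U\in\mathcal Z_N$, we have $\|U\|_{C^1\times C^3}\le N^\nu|U|$.
- On the ball of radius $N^{-\nu}$ about any $z(t)$ in $C^0\times C^3$, the Gram matrices remain bounded below.
- On these balls, $\mathcal F_N$, $D\mathcal F_N$ and the Lipschitz constant of $D\mathcal F_N$ are at most $N^\nu$.

Set $l=3\nu+m+6$ and $J=l+\nu+6$. Let $\hat z(t)$ be obtained from $z(t)$ by Fourier truncation of $T-\mathrm{id}$ and $\varphi$. Let $h_N$ be the $L^2(\rho)$ projection of $h$ onto $\mathcal P_N$. Up to a constant, the weighted projections approximate in $L^2$ as well as Fourier truncation does. Combining this with the inverse inequality, a sufficiently large smoothness index gives, for all $t$,

$$
\|\hat z-z\|_{C^1\times C^3}+|\partial_t\hat z-\mathcal F_N(z)|\le N^{-J},\qquad
\|h_N-h\|_{C^2}\le N^{-J}e^{-ct}. \tag{25}
$$

**Step 2: linear stability.** For $U=(e,w)$, the equation $\partial_tU=D\mathcal F_N(z(t))U$ reads

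$$
\begin{aligned}
\int\chi\,\partial_tw\,\rho&=\big\langle\nabla\big((1-h_N)\chi\big)(T),e\big\rangle\qquad(\chi\in\mathcal P_N),\\
\varepsilon\partial_te&=-\Pi\big[Ae+\nabla(w+\varepsilon\gamma\partial_tw)(T)\big],
\end{aligned}\tag{26}
$$

where $A=I+D^2(\varphi+\varepsilon\gamma h_N)(T)$. With $\bar w=\int w\rho$, define

$$
\mathcal D=\varepsilon\langle a(T)e,e\rangle+\int(w-\bar w)^2\rho,
$$

which is comparable to $|U|^2$.

Take $\chi=w-\bar w+\varepsilon\gamma\partial_tw$ in the first equation of (26), and pair the second with $a(T)e$. The terms $\langle\nabla\chi(T),a(T)e\rangle$ cancel. The remaining terms containing $\chi$ are

$$
\big\langle\big((h-h_N)\nabla\chi-\chi\nabla h_N\big)(T),e\big\rangle
-\big\langle(I-\Pi)[\nabla\chi(T)],h(T)e\big\rangle .
$$

Because the primal degree is $N^2$,

$$
\|(I-\Pi)[\nabla\chi(T)]\|_0\le CN^{-2}\|\nabla\chi\|_1\le CN^{-1}\|\nabla\chi\|_0\le C\|\chi\|_0. \tag{27}
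$$

By (25) and (27), those terms are at most $Ce^{-ct}\|\chi\|_0\|e\|_0$. The part containing $\partial_tw$ is absorbed by the dissipation $\varepsilon\gamma\int(\partial_tw)^2\rho$. Uniform convexity of $u$ gives

$$
\langle\Pi(Ae),a(T)e\rangle\ge(c-Ce^{-ct})\|e\|_0^2 .
$$

The time derivatives of the weights in $\mathcal D$ are $O(e^{-ct})$. Altogether,

$$
\frac{d\mathcal D}{dt}\le-c\|e\|_0^2+Ce^{-ct}\mathcal D .
$$

Next let $\mathcal C=\varepsilon\langle e,\nabla w(T)\rangle$, so that $|\mathcal C|\le CN\mathcal D$. Taking $\chi=\partial_tw$ in (26) gives $\|\partial_tw\|_0\le CN\|e\|_0$, and hence $\|\nabla\partial_tw\|_0\le CN^2\|e\|_0$. By (27), $\|\Pi[\nabla w(T)]\|_0\ge c\|\nabla w\|_0$. Differentiating $\mathcal C$ and using Young's inequality, we find

$$
\frac{d\mathcal C}{dt}\le-c\|\nabla w\|_0^2+CN^4\|e\|_0^2 .
$$

The functional $\widetilde{\mathcal D}=\mathcal D+N^{-5}\mathcal C$ is comparable to $\mathcal D$. By Poincaré's inequality,

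$$
\frac{d\widetilde{\mathcal D}}{dt}\le\big(-cN^{-5}+Ce^{-ct}\big)\widetilde{\mathcal D}.
$$

The propagator $\mathcal R$ of (26) therefore satisfies

$$
\|\mathcal R(t,t')\|\le C\exp\big(-cN^{-5}(t-t')\big)\qquad(t\ge t'). \tag{28}
$$

**Step 3: sampling and time stepping.** Write $z^n=(T_{\theta^n},\varphi_{\eta^n})$. If $\dot\varphi$ is the computed dual direction, then $\widetilde\varphi=\varphi_{\eta^n}+(\varepsilon\gamma+2\tau)\dot\varphi$.

Suppose that $z^n$ lies in one of the balls of Step 1. The update is determined by the sample means of

$$
\zeta_i\cdot\zeta_k,\qquad\zeta_i\cdot(T-x),\qquad\zeta_i\cdot\nabla\chi_k(T),\qquad\chi_i(T)\chi_k(T),\qquad\chi_i(T)
$$

under $\mu_0$, where $T=T_{\theta^n}$, and of $\chi_i$ under $\mu_1$. These functions are fixed conditionally on the past. Their number and their sup norms are polynomial in $N$, and the exact Gram matrices are bounded below. By Hoeffding's inequality, for $b=b(d,m)$ large,

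$$
z^{n+1}=z^n+\tau\big(\mathcal F_N(z^n)+\epsilon^n\big),\qquad|\epsilon^n|\le N^{-J}, \tag{29}
$$

except with conditional probability at most $\varsigma/(n+2)^2$. With probability at least $1-\varsigma$, (29) thus holds at every step that starts in one of these balls. We work on this event.

**Step 4: the nonlinear error.** Let $z_\tau(t)$ interpolate the iterates linearly, with $z_\tau(n\tau)=z^n$. Put $U=z_\tau-\hat z$, so that $U(0)=0$.

While $|U|\le N^{-l}$, the iterates stay in the balls of Step 1. Increase $b$ so that $\tau N^{3\nu}\le N^{-J}$. Taylor's formula, (25) and (29) give

$$
\big|\partial_tU-D\mathcal F_N(z)U\big|\le C\big(N^{3\nu-2l}+N^{\nu-J}\big).
$$

By (28) and Duhamel's formula,

$$
|U(t)|\le CN^5\big(N^{3\nu-2l}+N^{\nu-J}\big)\le CN^{-l-1}.
$$

For large $N$, this is less than $N^{-l}$, so the bound holds for all time by continuity. Consequently,

$$
\|T_{\theta^n}-T(n\tau)\|_{C^1}\le N^{\nu-l}+N^{-J}\le N^{-m}.
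$$

Together with (9), this proves (11). ∎
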